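# The Price of Confidence for Trust-based Resilient Consensus in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resilient consensus protocol of Ballotta and Yemini, a confidence parameter $\lambda_t$ ties each agent to its initial state. We ask how close the best schedule $\lambda_t$ can stay to attack-free consensus when the number of rounds is unknown. We assume bounded degrees and messages, informative trust observations that are independent over time, a positive share of agents exposed to attack, and a deterministic schedule common to all agents. The large-network limit is taken before the limit in time. We prove that *(i)* whenever the attack-free error vanishes in this limit, the schedule $\lambda_t=2/(t+3)$ is asymptotically optimal up to an absolute constant; *(ii)* on undirected networks whose attack-free mean-square error is regularly varying with index $-d/2$, the optimal asymptotic ratio of attacked to attack-free mean-square error is an explicit integral, which is finite exactly when $d<4$ and equals twice Catalan's constant when $d=2$; and *(iii)* on directed lattices with drift, i.i.d. initial states and $d\le3$, this ratio is zero, so the protocol under attack is faster than nominal consensus without attack.

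## I. Introduction

Agents that reach agreement by averaging their neighbors' states can be led anywhere by one participant that ignores the protocol. Filters based on the exchanged data, such as W-MSR [1], prevent this on sufficiently well connected graphs. On sparse graphs, an alternative is to use stochastic *trust* observations drawn from the physical channel. Yemini *et al.* [2] let the agents collect such observations during an initial window and then average over the neighbors they trust.

A good window length depends on how long the protocol will run. To avoid this choice, Ballotta and Yemini [3] introduced a vanishing *confidence* parameter $\lambda_t$ that anchors agents to their initial states, as in the Friedkin–Johnsen (FJ) model [4], [5]. They bound the steady-state deviation for $\lambda_t=c\mathrm e^{-\gamma t}$ and recommend tuning $\gamma$ to the trust statistics. The follow-up [6] improves these bounds and describes a tradeoff between speed and deviation. Without attackers, [7] shows that a vanishing anchor preserves the nominal consensus but slows convergence, to order $1/t$ for $\lambda_t=1/(t+1)$. These analyses concern one fixed network and do not identify the best schedule under attack. Exact recovery is also possible with different protocols that keep auxiliary variables [8], [9].

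On a fixed network, $1/t$ is far slower than the geometric rate of nominal consensus. On a large sparse network, however, nominal consensus itself converges polynomially for a long time, with an exponent set by the dimension of the network [10]. This suggests the question we answer here: *in a large network, by what factor must the confidence protocol under attack lag behind nominal consensus without attack?* We call this factor the *price of confidence*.

We work with bounded degrees, a positive share of exposed agents, and deterministic schedules common to all agents (Assumptions 1–3). For general directed networks, the best achievable deviation at round $t$ is asymptotically, within absolute constants, that of the FJ equilibrium with constant parameter $1/(t+1)$. For undirected networks of dimension $d$ (Definition 2), we find the price exactly. It is about $1.16$, $1.83$ and $4.75$ for $d=1,2,3$, and infinite for $d\ge4$. For $d<4$ it is approached by $\lambda_t\sim a/t$ as $a\downarrow d/4$, whatever the trust statistics. On directed lattices with drift, i.i.d. initial states and $d\le3$, the price is zero.

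Several ingredients are known. Anchoring with harmonic weights is Halpern's iteration [11], whose $O(1/t)$ fixed-point residual is established in [12], [13]. The $1/t$ saturation of Cesàro and Abel means of a contraction is classical [14]. Describing gossip through polynomials and spectral dimension follows [10], and our lower bounds use an elementary form of Pólya peaks [15]. The contribution is the optimization over all schedules under attack, with matching bounds and the exact constant.

Section II gives the model and defines the price. Section III analyzes the deviation (III-A), the optimal rate (III-B) and the exact price (III-C). Section IV treats lattices.

## II. Setup

### A. System Model and Problem Formulation

**Network.** A directed graph connects legitimate agents $\mathcal L$ and malicious agents $\mathcal M$. Each $i\in\mathcal L$ receives from a set $\mathcal N_i$ of at most $\Delta$ other agents, where $\Delta\ge1$. The subgraph on $\mathcal L$ is strongly connected.

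The vector $x_t$ stacks the legitimate states. The entries of $x_0$ may be random and lie in $[-\eta,\eta]$. An *attack* is any choice of malicious messages in $[-\eta,\eta]$. It may depend on all states and trust observations, but it does not alter the observations.

**Consensus Task.** The nominal matrix $W$ has entries $W_{ij}=1/(|\mathcal N_i\cap\mathcal L|+1)$ for $j\in(\mathcal N_i\cap\mathcal L)\cup\{i\}$, and zero otherwise. Let $v$ be its stationary probability vector. The nominal protocol

$$x_{t+1}=Wx_t\tag{NOM}$$

converges to $x^*\mathbf 1$, where $x^*\doteq v^\top x_0$. We set $u\doteq x_0-x^*\mathbf 1$ and measure random vectors by

$$\langle y,y'\rangle\doteq\mathbb E\sum_{i\in\mathcal L}v_iy_iy_i',\qquad\|y\|^2\doteq\langle y,y\rangle .$$

Then $\|u\|\le\eta$. By Jensen's inequality, every stochastic matrix with stationary vector $v$ is a contraction, that is, it has operator norm at most one.

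**Large Networks.** We consider a sequence of such networks, indexed by $n$. The index is usually omitted, and the constants of the model do not depend on it.

**Assumption 1** (Nominal convergence). The inner products $\langle W^su,W^{s'}u\rangle$ converge as $n\to\infty$ for all $s,s'\ge0$. The *attack-free deviation* $A_t\doteq\lim_n\|W^tu\|$ satisfies $A_0>0$ and $A_t\to0$.

The first requirement always holds along a subsequence. A single finite network with $\|u\|>0$ is covered as a constant sequence.

### B. Resilient Consensus Protocol

In the protocol of [3], each $i\in\mathcal L$ performs the update

$$x^i_{t+1}=\lambda_tx^i_0+(1-\lambda_t)\sum_{j\in\mathcal N_i\cup\{i\}}w_{ij}(t)x^j_t.\tag{RES}$$

**Trust.** The message from $j$ to $i$ at time $t$ comes with an observation $\alpha_{ij}(t)\in[0,1]$.

**Assumption 2** (Informative observations). On each link, the observations are independent over time. For some $\mu>0$, their mean is at least $\frac12+\mu$ if $j\in\mathcal L$ and at most $\frac12-\mu$ if $j\in\mathcal M$.

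**Weights.** Agent $i$ trusts $j$ at time $t$ if $\sum_{s=0}^t(\alpha_{ij}(s)-\frac12)\ge0$. The weights $w_{ij}(t)$ are uniform over $i$ and the neighbors it trusts. They form blocks $W_t^{\mathcal L}$ and $W_t^{\mathcal M}$, according to the type of sender.

Let $\mathcal E_t$ be the set of legitimate agents that misclassify some neighbor at time $t$, and write $v(\mathcal B)\doteq\sum_{i\in\mathcal B}v_i$. As in [2], Hoeffding's inequality gives

$$\mathbb E\,v(\mathcal E_t)\le\Delta\,\omega^{2(t+1)},\qquad\omega\doteq\mathrm e^{-\mu^2}.\tag{1}$$

The lower bounds also need the attack to be present.

**Assumption 3** (Exposure). For some $\rho>0$, the legitimate agents with a malicious neighbor have total $v$-weight at least $\rho$, and $\mathbb P[\alpha_{ij}(t)\ge\frac12]\ge\rho$ on every malicious link at every time.

**Confidence.** A *schedule* is any deterministic sequence $\lambda_t\in[0,1]$ that is common to all agents and independent of $n$. It need not be monotone. This includes the window of [2], the exponential schedules of [3], [6], and repeated restarts. The *deviation under attack* of a schedule is

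$$D_t\doteq\limsup_{n\to\infty}\ \sup_{\text{attacks}}\|x_t-x^*\mathbf 1\|.$$

**Definition 1** (Price of confidence). If $A_t>0$ for all $t$, the price is

$$\kappa\doteq\inf_{\text{schedules}}\ \limsup_{t\to\infty}\frac{D_t^2}{A_t^2}.$$

The order of the two operations expresses that the final round is unknown: one schedule has to serve all large $t$.

## III. Performance Analysis

If $\lambda_t=1$ infinitely often, then $D_{t+1}=A_0$ infinitely often and the lower bounds in our theorems are trivial. We therefore let $k_0$ be the first index from which $\lambda_t<1$ always holds. Note that $x_{k_0}=x_0$. Set $P_t\doteq0$ for $t<k_0$ and, for $t\ge k_0$,

$$P_t\doteq\prod_{k=k_0}^{t-1}\frac1{1-\lambda_k},\qquad p_t(z)\doteq\sum_{k=0}^t\frac{P_k-P_{k-1}}{P_t}\,z^{t-k}.\tag{2}$$

The sequence $P_t$ is nondecreasing, so the coefficients of $p_t$ form a probability distribution.

With $\delta_t^i\doteq\sum_jw_{ij}(t)x_t^j-[Wx_t]_i$, protocol (RES) reads

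$$x_{t+1}-x^*\mathbf 1=\lambda_tu+(1-\lambda_t)\big(W(x_t-x^*\mathbf 1)+\delta_t\big).\tag{3}$$

Multiplying by $P_{t+1}$ and iterating gives, for $t\ge k_0$,

$$x_t-x^*\mathbf 1=p_t(W)u+\frac1{P_t}\sum_{k<t}P_kW^{t-1-k}\delta_k.\tag{4}$$

For a real power series $p(z)=\sum_sc_sz^s$ with $|p|_1\doteq\sum_s|c_s|<\infty$, Assumption 1 lets us define the seminorm $\|p\|_*\doteq\lim_n\|p(W)u\|$. Since $W$ is a contraction,

$$\|pq\|_*\le|p|_1\|q\|_*.\tag{5}$$

### A. Deviation from Nominal Consensus

We show that $D_t$ is governed by two deterministic quantities, $\|p_t\|_*$ and $1/P_t$.

*1) Misclassifications:* We first bound the sum in (4).

**Lemma 1.** *Under Assumptions 1 and 2, let $C_0\doteq2\eta\sqrt\Delta$. Then $\|\delta_k\|\le C_0\omega^{k+1}$ for every attack, and*

$$\big|D_t-\|p_t\|_*\big|\le\frac{C_0}{P_t}\sum_{k<t}P_k\omega^{k+1},\qquad t\ge k_0.$$

*Proof.* All states remain in $[-\eta,\eta]$, so $|\delta_k^i|\le2\eta$. Moreover, $\delta^i_k=0$ for $i\notin\mathcal E_k$. The first claim follows from (1), and the second from (4). ∎

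*2) Malicious Agents:* A malicious message accepted early keeps a share of order $1/P_t$ in the states.

**Lemma 2.** *Under Assumptions 2 and 3, there is $c>0$ such that $D_t\ge c/P_t$ for all large $t$.*

*Proof.* Let $x_t^\pm$ be the trajectories under the constant attacks $\pm\eta$, with the same initial states and observations. Then $h_t\doteq(x_t^+-x_t^-)/(2\eta)$ satisfies $h_{k_0}=0$ and

$$P_{t+1}h_{t+1}=W_t^{\mathcal L}P_th_t+P_tW_t^{\mathcal M}\mathbf 1,\qquad t\ge k_0.$$

Let $\mathcal B$ be the set of agents that trust a malicious neighbor at time $k_0$. A neighbor is trusted if all its observations so far are at least $\frac12$. Hence $\mathbb E\,v(\mathcal B)\ge\rho_0\doteq\rho^{k_0+2}$. By (1), we can choose $k_1>k_0$, independent of $n$, with $\sum_{k\ge k_1}\mathbb E\,v(\mathcal E_k)\le\rho_0/2$.

Entrywise, $W^{\mathcal M}_{k_0}\mathbf 1\ge\mathbf 1_{\mathcal B}/(\Delta+1)$ and $W_k^{\mathcal L}\ge I/(\Delta+1)$. For $t\ge k_1$, it follows that

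$$P_th_t\ge(\Delta+1)^{k_0-k_1}r_t,\qquad r_t\doteq W_{t-1}^{\mathcal L}\cdots W^{\mathcal L}_{k_1}\mathbf 1_{\mathcal B}.$$

The entries of $r_t$ lie in $[0,1]$, and the rows of $W_t^{\mathcal L}$ and $W$ agree outside $\mathcal E_t$. Therefore

$$v^\top r_{t+1}\ge v^\top Wr_t-v(\mathcal E_t)=v^\top r_t-v(\mathcal E_t),$$

so $\mathbb E\,v^\top r_t\ge\rho_0/2$. The claim follows from $\max_\pm\|x_t^\pm-x^*\mathbf 1\|\ge\eta\|h_t\|\ge\eta\,\mathbb E\,v^\top h_t$. ∎

For a finite window or an exponential schedule, $P_t$ is bounded. Thus $D_t$ does not vanish for these schedules.

*3) Legitimate Agents:* The two terms in (4) can have the same order. For sharp lower bounds, we must exclude that misclassifications cancel part of the legitimate term $p_t(W)u$.

**Lemma 3.** *Under Assumptions 1–3, if $D_t\to0$, then $\lambda_t\to0$, $P_t\to\infty$, and $\|p_t\|_*\le(1+o(1))D_t$.*

*Proof.* Equation (3) gives $\lambda_tA_0\le D_{t+1}+D_t+C_0\omega^{t+1}$, so $\lambda_t\to0$. Hence $P_t$ grows subexponentially and $\sum_kP_k\omega^k<\infty$. Lemma 2 gives $P_t\to\infty$.

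Fix the attack that always sends zero. Take a subsequence in $n$ along which all inner products among the countably many vectors $W^su$ and $W^s\delta_k$ converge. The limits define a positive semidefinite form on formal linear combinations of these vectors. Removing null vectors and completing gives a Hilbert space $H$, on which $W$ acts as a contraction. In $H$, the right side of (4) has norm at most $D_t$.

Let $\Pi$ be the orthogonal projection onto $\ker(I-W)$ in $H$. We claim that $W^t\to\Pi$ strongly. Write $W=\beta I+(1-\beta)W'$ with $\beta=1/(\Delta+1)$. In each network, $W'$ is stochastic with stationary vector $v$, so it is also a contraction on $H$. Expand $W^t=\sum_jb_jW'^j$, where the $b_j$ are binomial probabilities. By their unimodality,

$$\|W^t(I-W)\|\le\sum_j|b_j-b_{j-1}|=2\max_jb_j\to0.$$

For a contraction on a Hilbert space, $\ker(I-W)^\perp$ is the closure of the range of $I-W$. This proves the claim.

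Since $A_t\to0$, we have $\Pi u=0$. Also, $\Pi W=\Pi$. Applying $I-\Pi$ to (4) gives

$$\|p_t\|_*\le D_t+\frac1{P_t}\sum_{k<t}P_k\big\|(W^{t-1-k}-\Pi)\delta_k\big\|_H.$$

Each summand tends to zero and is at most $C_0P_k\omega^{k+1}$. By dominated convergence the last term is $o(1/P_t)$, which is $o(D_t)$ by Lemma 2. ∎

The design problem is now visible. Erasing the attack requires $P_t$ to grow. By (2), this growth gives weight to low powers of $W$, which have averaged little.

### B. Optimal Rate in General Networks

For an integer $T\ge0$, let $\zeta\doteq T/(T+1)$ and

$$F_T(z)\doteq\frac1{1+T(1-z)}=(1-\zeta)\sum_{s\ge0}\zeta^sz^s,\qquad\Phi_T\doteq\|F_T\|_*.$$

The FJ equilibrium $x=\lambda x_0+(1-\lambda)Wx$ with $\lambda=1/(T+1)$ satisfies $x-x^*\mathbf 1=F_T(W)u$. Thus $\Phi_T$ is its deviation from nominal consensus.

For $T'>T$, we have $F_{T'}=\big(\frac T{T'}+(1-\frac T{T'})F_{T'}\big)F_T$, so $\Phi_T$ is nonincreasing by (5). The identity $1=(1+T(1-z))F_T$ and the series above give

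$$\frac{A_0}{2T+1}\le\Phi_T\le(1-\zeta)\sum_{s\ge0}\zeta^sA_s.\tag{6}$$

In particular, $\Phi_T\to0$.

Both lower bounds below examine a schedule at special times.

**Lemma 4** (Peak times). *Let $b_t\ge0$ and $\limsup b_t>0$. There is an infinite set of times $T$ with the following property. For every $\epsilon>0$, there is $t_0$ such that $b_t\le(1+\epsilon)b_T$ whenever $T$ is in the set and $t_0\le t\le T$.*

*Proof.* If $b_t$ is unbounded, take the times at which it sets a record. Otherwise, take times along which it converges to its limit superior. ∎

We call *harmonic* the schedules

$$\lambda_t=\frac a{t+a+1},\quad a>0,\qquad\text{for which}\quad P_t=\binom{t+a}t\sim\frac{t^a}{\Gamma(a+1)}.\tag{7}$$

**Theorem 1** (Optimal rate). *Let Assumptions 1 and 2 hold.*

*(a) For the schedule (7) with $a\ge1$ and every $t\ge0$,*

$$D_t\le(1+2a)\Phi_t+\frac{C_0\,\omega}{(1-\omega)^{a+1}P_t}.$$

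*In particular, $\limsup_tD_t/\Phi_t\le1+2a$ if $a>1$.*

*(b) If Assumption 3 also holds, every schedule satisfies $\limsup_tD_t/\Phi_t\ge1/\mathrm e$.*

*Proof.* **Upper bound.** The increments $P_k-P_{k-1}=\binom{k+a-1}k$ are nondecreasing in $k$. The coefficients of $p_t$ are therefore nonincreasing, starting from $a/(t+a)$, and $|(1-z)p_t|_1=2a/(t+a)$. Applying (5) to

$$p_t=\big(p_t+t(1-z)p_t\big)F_t$$

gives $\|p_t\|_*\le(1+2a)\Phi_t$. Now use Lemma 1 and $\sum_kP_k\omega^k=(1-\omega)^{-a-1}$. If $a>1$, then $1/P_t=o(\Phi_t)$ by (6).

**Lower bound.** Suppose $\limsup_tD_t/\Phi_t<m<\infty$. Then $D_t\to0$. Lemma 3 gives $\|p_t\|_*\le m\Phi_t$ for large $t$, and Lemma 2 gives $\liminf P_t\Phi_t>0$. Fix $\epsilon>0$ and let $T$ be a large peak time of $P_t\Phi_t$.

By (2), $P_tp_t$ is a convolution. Since $P_t$ is subexponential,

$$\sum_{t\ge k_0}\zeta^tP_tp_t(z)=\frac{\sum_k\zeta^k(P_k-P_{k-1})}{1-\zeta z}=F_T(z)\sum_{t\ge k_0}\zeta^tP_t.\tag{8}$$

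Let $Z\doteq\sum_{t\ge T}\zeta^tP_t$, so that $Z\ge P_T(T+1)\zeta^T$. Take seminorms in (8). Use the peak property for $t<T$ and the monotonicity of $\Phi_t$ for $t\ge T$. This gives

$$Z\Phi_T\le C_1+m(1+\epsilon)P_T\Phi_T(T+1)(1-\zeta^T)+mZ\Phi_T,$$

where $C_1$ bounds finitely many initial terms and does not depend on $T$. Since $\zeta^{-T}\le\mathrm e$, the middle term is at most $m(1+\epsilon)(\mathrm e-1)Z\Phi_T$. Hence

$$1\le\frac{C_1}{Z\Phi_T}+m(1+\epsilon)\mathrm e.$$

By (6), $Z\Phi_T\ge P_TA_0/(2\mathrm e)\to\infty$. Letting $T\to\infty$ and then $\epsilon\to0$ yields $m\ge1/\mathrm e$. ∎

The schedule $2/(t+3)$ uses no information about the graph or the trust statistics, yet no schedule beats it asymptotically by a factor larger than $5\mathrm e$ at all large times. By (6), if $A_t=O(t^{-\theta})$ with $0<\theta<1$, this schedule also has $D_t=O(t^{-\theta})$. On the other hand, no schedule achieves $D_t=o(1/t)$. Part (a) applies to any single finite network, with constants that do not depend on its size.

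### C. Exact Price in Undirected Networks

**Definition 2** (Dimension). The sequence of networks has dimension $d>0$ if $A_t^2$ is positive and regularly varying with index $-d/2$, that is, $A^2_{\lfloor xt\rfloor}/A^2_t\to x^{-d/2}$ for every $x>0$.

For growing undirected networks with i.i.d. initial states, $A_t^2$ is proportional to the averaged return probability $\lim_n\sum_iv_i[W^{2t}]_{ii}$. In that case, $d$ is a spectral dimension in the sense of return probabilities (cf. [10]). Define

$$R_d(a)\doteq a^2\int_0^1\!\!\int_0^1(xy)^{a-1}\Big(1-\frac{x+y}2\Big)^{-d/2}\mathrm dx\,\mathrm dy.\tag{9}$$

The singularity at $(1,1)$ is integrable exactly when $d<4$.

**Theorem 2** (Price of confidence). *Let Assumptions 1–3 hold, let the legitimate subgraphs be undirected, and let the dimension be $d$. Then*

$$\kappa=R_d(d/4),$$

*which is finite if and only if $d<4$. If $d<4$ and $a>d/4$, the schedule (7) satisfies $D_t^2/A_t^2\to R_d(a)$. For $d=2$,*

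$$\kappa=2G=1.8319\ldots,\qquad G\doteq\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}.$$

*Proof.* We use two facts about a regularly varying sequence $g$ of index $\tau$ [15]. First, $g(\lfloor xt\rfloor)/g(t)\to x^\tau$ uniformly on compact subsets of $(0,\infty)$. Second, if $\tau>-1$, then $\sum_{s\le t}g(s)\sim tg(t)/(\tau+1)$ (Karamata's theorem).

**Spectral form.** Here $v_i$ is proportional to $|\mathcal N_i\cap\mathcal L|+1$, and $W$ is self-adjoint. Its diagonal entries are at least $1/(\Delta+1)$, so its spectrum lies in $[-\varrho,1]$ with $\varrho\doteq(\Delta-1)/(\Delta+1)$. By Assumption 1, the spectral measures of $u$ converge to a measure $\nu$, and $\|p\|_*^2=\int p^2\,\mathrm d\nu$. Set

$$f(s)\doteq\int z^s\,\mathrm d\nu,\qquad g(s)\doteq\int_{[0,1]}z^s\,\mathrm d\nu .$$

Then $g$ is nonincreasing, $|f(s)-g(s)|\le\eta^2\varrho^s$, and $f(2t)=A_t^2$. Hence $f\sim g$, and both are regularly varying with index $-d/2$.

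At time $t$, let $K,K'$ be independent with $\mathbb P[K\le k]=\mathbb P[K'\le k]=P_k/P_t$ for $k\le t$. Put $J\doteq2t-K-K'$. By (2),

$$\|p_t\|_*^2=\mathbb Ef(J)\ \ge\ \int_{[0,1]}p_t^2\,\mathrm d\nu=\mathbb Eg(J).\tag{10}$$

**Upper bound.** Let $d<4$ and use (7) with $a>d/4$. Then $P_tA_t\to\infty$, so Lemma 1 gives $D_t=\|p_t\|_*+o(A_t)$. The variable $K/t$ converges in law to the density $ax^{a-1}$ on $[0,1]$.

Fix $\epsilon\in(0,\frac12)$. By uniform convergence, $\mathbb E[f(J);J>\epsilon t]/A_t^2$ tends to the integral (9) restricted to $2-x-y>\epsilon$.

For $k\ge t/2$, we have $\mathbb P[K=k]\le\lambda_{k-1}\le2a/t$. Hence $\mathbb P[J=s]\le4a^2(s+1)/t^2$ for $s\le\epsilon t$. Karamata's theorem, with $\tau=1-d/2$, gives

$$\limsup_{t\to\infty}\frac{\mathbb E[\,|f(J)|;J\le\epsilon t]}{A_t^2}\le C\epsilon^{2-d/2},$$

where $C$ depends only on $a$ and $d$. Letting $\epsilon\to0$ proves $D_t^2/A_t^2\to R_d(a)$. Dominated convergence as $a\downarrow d/4$ then gives $\kappa\le R_d(d/4)$.

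**Lower bound.** Let $d>0$ be arbitrary, and take any schedule with $\limsup D_t/A_t<\infty$. Lemma 2 gives $\liminf P_tA_t>0$. Along peak times $T$ of $P_tA_t$, for every $x\in(0,1)$,

$$\mathbb P[K\le xT]=\frac{P_{\lfloor xT\rfloor}}{P_T}\le(1+o(1))\frac{A_T}{A_{\lfloor xT\rfloor}}\longrightarrow x^{d/4}.$$

Along a subsequence, $(K/T,K'/T)$ converges in law to an i.i.d. pair $(X,X')$ with $\mathbb P[X<x]\le x^{d/4}$. Since $g$ is nonincreasing, we may replace $J$ by $\max\{J,\lceil2\epsilon T\rceil\}$ on the right side of (10). Along this subsequence,

$$\liminf_T\frac{\|p_T\|_*^2}{A_T^2}\ge\mathbb E\Big[\max\Big\{1-\frac{X+X'}2,\ \epsilon\Big\}^{-d/2}\Big].$$

The integrand is nondecreasing in $X$ and $X'$. Replacing both by independent variables with distribution function $x^{d/4}$ can therefore only decrease the expectation. As $\epsilon\to0$, the resulting expectation increases to $R_d(d/4)$. Lemma 3 now gives $\limsup D_t^2/A_t^2\ge R_d(d/4)$. For $d\ge4$ this is a contradiction, so $\kappa=\infty$.

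**The plane.** Substitute squares for $x$ and $y$ in (9) and pass to polar coordinates:

$$R_2(\tfrac12)=2\int_0^1\!\!\int_0^1\frac{\mathrm dx\,\mathrm dy}{2-x^2-y^2}=2\int_0^{\pi/4}\ln\frac{2\cos^2\psi}{\cos2\psi}\,\mathrm d\psi=2G.$$

The last step uses the classical values $\int_0^{\pi/4}\ln\cos\psi\,\mathrm d\psi=\frac G2-\frac\pi4\ln2$ and $\int_0^{\pi/4}\ln\cos2\psi\,\mathrm d\psi=-\frac\pi4\ln2$. ∎

Numerical quadrature of (9) gives $\kappa\approx1.16$ for $d=1$ and $\kappa\approx4.75$ for $d=3$.

The proof yields a design rule: the residual influence $1/P_t$ of the attack should decay just faster than the attack-free deviation $A_t$. The trust statistics then enter only a lower-order term. That term can still dominate for a long time if the observations are weak or $a$ is close to $d/4$.

*Remark 1 (Known horizon).* If the final round $t$ were known, the agents could use a window of length $k=\lceil\sqrt t\,\rceil$. Lemma 1 would give $D_t=A_{t-k}+O(\omega^k)\sim A_t$ in every dimension. The price is therefore due entirely to the unknown horizon.

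*Remark 2 (States and estimates).* The lower bounds concern the states of (RES). If only an estimate of $x^*$ is needed, the price in Theorem 2 can be avoided for $d<4$. Take $a=1$ and let each agent compute its entry of $\hat x_t\doteq(t+1)x_t-tx_{t-1}$. By (4),

$$\hat x_t-W^tx_0=t\delta_{t-1}-\sum_{k\le t-2}(k+1)(I-W)W^{t-2-k}\delta_k.$$

In undirected networks, $\|(I-W)W^s\|\le\max\{1/(s+1),2\varrho^s\}$. Hence $\|\hat x_t-W^tx_0\|=O(1/t)=o(A_t)$, uniformly in $n$ and in the attack. Unlike the states, this estimate is not a convex combination of received values.

## IV. Lattice Networks

We now evaluate the bounds on lattices, where directed links change the answer. Let $\mathcal L=(\mathbb Z/n\mathbb Z)^d$, and let $\mathcal S\subset\mathbb Z^d$ be a finite set that contains $0$ and generates the group $\mathbb Z^d$. The legitimate neighbors of $i$ are the agents $i+s$ with $s\in\mathcal S\setminus\{0\}$. The *drift* is $b\doteq|\mathcal S|^{-1}\sum_{s\in\mathcal S}s$.

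The initial states are i.i.d. with a fixed law of variance $\sigma^2>0$. Malicious agents are attached in any way that respects the degree bound and Assumptions 2 and 3. For example, every legitimate agent may have its own malicious neighbor.

**Theorem 3** (Lattices). *In this setting, Assumption 1 holds, and $A_t^2$ and $\Phi_t^2$ have the following orders as $t\to\infty$.*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| $A_t^2$ | $t^{-1/2}$ | $t^{-1}$ | $t^{-3/2}$ | $t^{-2}$ | $t^{-d/2}$ |
| $\Phi_t^2$ if $b=0$ | $t^{-1/2}$ | $t^{-1}$ | $t^{-3/2}$ | $t^{-2}\ln t$ | $t^{-2}$ |
| $\Phi_t^2$ if $b\ne0$ | $t^{-1}$ | $t^{-3/2}$ | $t^{-2}\ln t$ | $t^{-2}$ | $t^{-2}$ |

*The schedule $2/(t+3)$ achieves $D_t=O(\Phi_t)$, and no schedule achieves $D_t=o(\Phi_t)$. If $\mathcal S=-\mathcal S$, then $\kappa=R_d(d/4)$. If $b\ne0$, then $\kappa=0$ for $d\le3$, $0<\kappa<\infty$ for $d=4$, and $\kappa=\infty$ for $d\ge5$.*

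*Proof.* The vector $v$ is uniform, and the Fourier basis diagonalizes $W$ with symbol $\chi(\xi)\doteq|\mathcal S|^{-1}\sum_s\mathrm e^{\mathrm is\cdot\xi}$. Convergence of Riemann sums gives

$$\|p\|_*^2=\frac{\sigma^2}{(2\pi)^d}\int_{[-\pi,\pi]^d}|p(\chi(\xi))|^2\,\mathrm d\xi,$$

and the inner products converge by polarization.

The functions $1-\operatorname{Re}\chi$ and $1-|\chi|^2$ are averages of $1-\cos(s\cdot\xi)$ and $1-\cos((s-s')\cdot\xi)$, respectively. Since $\mathcal S$ contains $0$ and generates $\mathbb Z^d$, both vanish on the cube only at $0$, with positive definite Hessians. Laplace's method gives $A_t^2\sim Ct^{-d/2}$ with $C>0$, so the dimension is $d$.

Write $\asymp$ for equality up to positive constant factors. We have $1-\operatorname{Re}\chi\asymp|\xi|^2$ and $\operatorname{Im}\chi=b\cdot\xi+O(|\xi|^3)$. Therefore

$$\Phi_t^2\asymp\int_{[-\pi,\pi]^d}\frac{\mathrm d\xi}{(1+t|\xi|^2+t|b\cdot\xi|)^2}.$$

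If $b=0$, this has the order of $\int_0^1r^{d-1}(1+tr^2)^{-2}\,\mathrm dr$, which gives the second row.

If $b\neq0$, split $\xi$ into a component $\xi_1$ along $b$ and an orthogonal component $\xi'$. On the cube, $|\xi|^2+|b\cdot\xi|\asymp|\xi'|^2+|\xi_1|$. Compare the cube with an inscribed and a circumscribed cylinder with axis $b$. Integration over $\xi_1$ gives order $t^{-1}(1+t|\xi'|^2)^{-1}$. Thus $\Phi_t^2\asymp t^{-1}$ for $d=1$, and

$$\Phi_t^2\asymp\frac1t\int_0^1\frac{r^{d-2}}{1+tr^2}\,\mathrm dr\qquad\text{for }d\ge2.$$

This gives the third row. The remaining claims follow from Theorems 1 and 2. ∎

Consider a large ring in which each agent listens to its predecessor. Nominal consensus without attackers has mean-square error of order $t^{-1/2}$. The confidence protocol attains $O(t^{-1})$ under the worst attack.

The reason is that a row of $W^s$ covers about $\sqrt s$ agents, centered $s/2$ positions upstream. The mixture (2) combines these rows for all $s\le t$ and so averages over order $t$ agents. This is compatible with the slowdown shown in [7], which concerns a fixed network and a worst-case initial state.

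## V. Conclusions

Under Assumptions 1–3, one harmonic confidence schedule is asymptotically optimal up to an absolute constant, and the optimal rate is that of an FJ equilibrium. In undirected networks of dimension $d<4$, resilience without a known horizon costs an explicit constant factor that depends only on $d$. From dimension four on, no constant factor suffices. On directed lattices with drift and i.i.d. initial states, confidence improves the convergence rate up to dimension three. Our lower bounds do not cover schedules that differ across agents or react to the trust observations, and whether such schedules can lower the price remains open.

## References

[1] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[2] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robot.*, vol. 38, no. 1, 2022.

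[3] L. Ballotta and M. Yemini, "The role of confidence for trust-based resilient consensus," *Proc. American Control Conf.*, 2024. Extended version: arXiv:2404.07838.

[4] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[5] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," *IEEE Trans. Autom. Control*, vol. 69, no. 4, 2024.

[6] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Confidence boosts trust-based resilience in cooperative multi-robot systems," arXiv:2506.08807, 2025.

[7] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Friedkin-Johnsen model with diminishing competition," arXiv:2409.12601, 2024.

[8] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus," *Proc. IEEE Conf. Decis. Control*, 2022.

[9] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541, 2024.

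[10] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

[11] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[12] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, 2017.

[13] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, vol. 15, 2021.

[14] P. L. Butzer and U. Westphal, "The mean ergodic theorem and saturation," *Indiana Univ. Math. J.*, vol. 20, 1971.

[15] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
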